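\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\b}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Homogeneous Node and Edge Centrality for Hypergraphs:\\ A Short Proof by Pointwise Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tudisco and Higham rank the nodes and hyperedges of a hypergraph by solving a nonlinear eigenvalue problem built from four order preserving homogeneous functions. Suppose that the resulting maps preserve positivity, and let $\rho$ be the absolute value of the product of the four degrees. Their main theorem says that a positive solution exists and is unique up to scaling if $\rho<1$, or if $\rho=1$ and the weighted incidence graph is strongly connected. We give a short, self-contained proof that uses no Perron--Frobenius theory. In logarithmic coordinates, a fixed number of steps of their power method form a pointwise contraction; for $\rho=1$ this follows from Jensen's inequality. Existence, uniqueness and global linear convergence then come from one argument. We also show that the rate $O(\rho^r)$ stated for their method is false. For $0<\rho<1$, the sharp worst-case error after $r$ steps has order $((1+\sqrt\rho)/2)^r$.
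\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvector centrality calls a node important when its neighbors are important \cite{Bonacich}. On a connected graph, the Perron--Frobenius theorem turns this circular description into a well defined score. Tudisco and Higham \cite{TH} carried the idea over to hypergraphs by letting nodes and hyperedges score each other through four nonlinear functions. Their main theorem gives conditions under which the scores exist and are unique, and a companion theorem shows that a damped power method finds them. Their proofs invoke four theorems from the Perron--Frobenius theory of multihomogeneous mappings \cite{GTH}.

Other proofs are available through the closely related problem of the $\ell^{p,q}$ singular vectors of a nonnegative matrix, first studied by Boyd \cite{Boyd}. One route \cite{FGH,GH} rests on general theorems for order preserving maps, such as the existence theorem of Gaubert and Gunawardena \cite{GG}. The most elementary route known to us is variational \cite{Boyd,BV}; see \cite[\S4.1]{DMR} for the irreducible case. There one maximizes a quotient of norms, derives the critical point equation, excludes zero entries, and proves uniqueness by examining the extreme ratio of two solutions. Convergence of a power method then needs a further argument. In the critical case $\rho=1$, linear rates are known for broad classes of maps, through an analysis near the eigenvector \cite{FGH,Lins}.

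In this work all of these steps are replaced by one contraction estimate. Its constant is allowed to depend on one of the two points being compared, so it requires no a priori bound on the iterates. We never visit the boundary of the positive cone, differentiate a map, or consider a spectrum. The only tools taken for granted are Jensen's inequality and the fact that a continuous coercive function on $\RR^d$ has a minimum.

Theorem~\ref{thm:main} is the existence and uniqueness theorem of \cite{TH}, with its implicit positivity assumption spelled out. Theorem~\ref{thm:conv} gives convergence under the same hypotheses, with a linear rate that also covers $\rho=1$. One assertion of \cite{TH}, the rate $O(\rho^r)$, is not reproved because it is false. Proposition~\ref{prop:rate} gives a counterexample and recovers that rate, for $0<\rho<1$, with an undamped iteration.

The \textit{Results and Discussion} section \S\ref{sec:results} states these results and credits the ingredients. Complete proofs are in the \textit{Methods} section \S\ref{sec:methods}.

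\section{Results and Discussion}\label{sec:results}

\subsection{Notation and model}

Take a hypergraph with $n\ge1$ nodes, $m\ge 1$ hyperedges and $n\times m$ incidence matrix $B$. Nonnegative diagonal matrices $N$ and $W$ hold the node and hyperedge weights. Inequalities, products and scalar functions of vectors are taken entrywise, and $\one$ is the vector of ones.

Let $f,g,\varphi,\psi:\RR_+\to\RR_+$ be order preserving and homogeneous of degrees $\alpha,\beta,\gamma,\delta$, so that $f(ts)=t^\alpha f(s)$ for $t>0$, and similarly for the others. Put $\rho=|\alpha\beta\gamma\delta|$ and
\[
F_1(\b y)=g\big(BWf(\b y)\big),\qquad
F_2(\b x)=\psi\big(B^\top N\varphi(\b x)\big),\qquad
K=\begin{pmatrix}0&BW\\ B^\top N&0\end{pmatrix}.
\]
The node scores $\b x$ and hyperedge scores $\b y$ of \cite{TH} are defined by
\begin{equation}\label{eq:NEP}
\lambda\b x=F_1(\b y),\qquad \mu\b y=F_2(\b x),\qquad \b x,\b y>0,\quad \lambda,\mu>0 .
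\end{equation}
They are computed, from any $\b x^{(0)},\b y^{(0)}>0$ and with any norm, by the Nonlinear Power Method \cite[Algorithm~1]{TH}:
\begin{equation}\label{eq:NPM}
\b x^{(r+1)}=\frac{\sqrt{\b x^{(r)}F_1(\b y^{(r)})}}{\big\|\sqrt{\b x^{(r)}F_1(\b y^{(r)})}\big\|},\qquad
\b y^{(r+1)}=\frac{\sqrt{\b y^{(r)}F_2(\b x^{(r)})}}{\big\|\sqrt{\b y^{(r)}F_2(\b x^{(r)})}\big\|}.
\end{equation}

\subsection{Existence, uniqueness and computation}

\begin{theorem}[{\cite[Theorem 2.2]{TH}}]\label{thm:main}
Let $f,g,\varphi,\psi$ be order preserving and homogeneous, and let $F_1,F_2$ send positive vectors to positive vectors. Assume one of the following.
\begin{itemize}
\item[P1.] $\rho<1$.
\item[P2.] $\rho=1$, the four functions are positive on $(0,\infty)$, and the graph with adjacency matrix $K$ is strongly connected.
\end{itemize}
Then \eqref{eq:NEP} has a solution, and $\b x$ and $\b y$ are each unique up to a positive factor. Exactly one solution $(\b x^*,\b y^*,\lambda,\mu)$ has $\|\b x^*\|=\|\b y^*\|=1$.
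\end{theorem}

The positivity assumption on $F_1,F_2$ is not written in \cite{TH}, but it is part of the framework \cite{GTH} used there. It is automatic under P2, and it loses nothing under P1 because it is necessary. Indeed, if $(\b x,\b y)$ solves \eqref{eq:NEP}, then any $\b y'>0$ dominates $t\b y$ for some $t>0$, so $F_1(\b y')\ge t^{\alpha\beta}\lambda\b x>0$, and likewise for $F_2$. It rules out, for example, an isolated node when $g=\mathrm{id}$.

The word ``connected'' in \cite{TH} refers to irreducibility of $K$, as in P2; for positive weights this is ordinary connectivity of the incidence graph. We do not need the differentiability assumed there. The normalization is needed to fix $\lambda$ and $\mu$, which change when $\b x$ and $\b y$ are rescaled.

\begin{theorem}\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:main} there is $\theta<1$ such that, for every positive starting pair, the iterates \eqref{eq:NPM} satisfy
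\[
\|\b x^{(r)}-\b x^*\|+\|\b y^{(r)}-\b y^*\|=O(\theta^r).
\]
The implied constant may depend on the starting pair. If $0<\rho<1$ we can take $\theta=(1+\sqrt\rho)/2$, and if $\rho=0$ any $\theta\in(1/2,1)$.
\end{theorem}

\subsection{The idea and its precedents}

After taking logarithms, one step of \eqref{eq:NPM} becomes a map $S$ of $\RR^{n+m}$. Under P1 it is a contraction. Under P2 each coordinate of $S$ is convex, so the difference between two orbits is bounded below by a product of stochastic matrices that depend on \emph{one} of the orbits only. Connectivity makes this product positive after $L=n+m-1$ steps. Modulo constant vectors, this gives
\[
|S^L\b z'-S^L\b z|\le q(\b z)\,|\b z'-\b z|\qquad\text{for all }\b z',\qquad q(\b z)<1.
\]
We need no uniform bound on $q$, because only two of its values are used. The value at the origin shows that the residual $|S^L\b z-\b z|$ attains a minimum. The value at a minimizer shows that this point is fixed and attracts every orbit.

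The separate ingredients are known. The argument under P1 is the classical one for maps of degree less than one \cite{Bushell,GTH}. Maps satisfying the displayed inequality are called pointwise contractions \cite{BK,KX}, and minimizing the residual is the usual proof of Edelstein's theorem \cite{Edelstein}. That a positive stochastic matrix shrinks oscillations goes back to Markov and Doeblin; see \cite{Seneta}. Akian and Gaubert \cite{AG} use stochastic subgradients of convex monotone maps to describe their eigenvectors, and Gaubert and Stott \cite{GS} study geometric damping of the kind in \eqref{eq:NPM}.

The closest work is that of Akian, Gaubert, Naepels and Terver \cite{AGNT}, who prove that an iterate of a damped game operator contracts oscillations. They rely on a uniform lower bound for the transition probabilities or, for entropy games, on the Birkhoff--Hopf theorem. Our contribution is to observe that the one-sided bound from convexity needs neither, and that it already yields existence. We have not found this argument in the literature.

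\subsection{Illustrative example: the rate of convergence}

Theorem~2.3 of \cite{TH} asserts that the error of \eqref{eq:NPM} is $O(\rho^r)$ under P1. The square roots in \eqref{eq:NPM} prevent this, as a hypergraph with two disjoint edges already shows.

\begin{proposition}\label{prop:rate}
Let $0<\rho<1$ and $\theta=(1+\sqrt\rho)/2$.
\begin{itemize}
\item[(a)] There are an instance of Theorem~\ref{thm:main} with this $\rho$ and a positive starting pair for which the error of \eqref{eq:NPM} has exact order $\theta^r$. Since $\theta>\rho$, it is not $O(\rho^r)$.
\item[(b)] For every instance of Theorem~\ref{thm:main} with this $\rho$ and every positive starting pair, the alternating iteration
\[
\b x^{(r+1)}=\frac{F_1(\b y^{(r)})}{\|F_1(\b y^{(r)})\|},\qquad
\b y^{(r+1)}=\frac{F_2(\b x^{(r+1)})}{\|F_2(\b x^{(r+1)})\|}
\]
converges to $(\b x^*,\b y^*)$ with error $O(\rho^r)$.
\end{itemize}
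\end{proposition}

\section{Conclusion}

Under P1 or P2, with $F_1,F_2$ preserving positivity, the centrality model \eqref{eq:NEP} is well posed and computable for one reason: an iterate of its power method is a pointwise contraction. The proof never uses the relation between the two blocks of $K$. It therefore applies unchanged when $BW$ and $B^\top N$ are replaced by any nonnegative matrices of the same sizes that satisfy the hypotheses, as for a directed hypergraph. Like the original theorem, it does not cover nonhomogeneous choices such as the log-exp model of \cite{TH}.

\section{Methods}\label{sec:methods}

We prove a fixed point lemma, verify its hypothesis for the power method, and deduce both theorems together.

\begin{lemma}\label{lem:fix}
Let $(X,|\cdot|)$ be a finite-dimensional normed space, let $S:X\to X$, and let $L\ge1$ be an integer. Suppose that for each $\b z\in X$ there is $q(\b z)\in(0,1)$ with
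\[
|S^L\b z'-S^L\b z|\le q(\b z)\,|\b z'-\b z|\qquad\text{for all }\b z'\in X .
\]
Then $S$ has a fixed point $\b z^*$, and $|S^r\b z-\b z^*|=O\big(q(\b z^*)^{r/L}\big)$ for every $\b z\in X$.
\end{lemma}

\begin{proof}
Put $G=S^L$ and $R(\b z)=|G\b z-\b z|$. The map $G$ is $1$-Lipschitz, so $R$ is continuous. Also
\[
R(\b z)\ge|\b z|-|G\b z-G\b 0|-|G\b 0|\ge\big(1-q(\b 0)\big)|\b z|-|G\b 0|,
\]
so $R$ has a minimizer $\b z^*$. From $R(\b z^*)\le R(G\b z^*)\le q(\b z^*)R(\b z^*)$ we get $G\b z^*=\b z^*$. Hence $|G^k\b z-\b z^*|\le q(\b z^*)^k|\b z-\b z^*|$ for all $\b z$ and $k$. Applied to $S\b z^*$, which $G$ fixes, this gives $S\b z^*=\b z^*$. Applied to $\b z,S\b z,\dots,S^{L-1}\b z$, it gives the rate.
\end{proof}

\paragraph{Logarithmic coordinates.}
Assume the hypotheses of Theorem~\ref{thm:main}. The maps $F_1,F_2$ are order preserving and homogeneous of degrees $a=\alpha\beta$ and $b=\gamma\delta$. They are also positive, so $a,b\ge0$ and $\rho=ab$. Choose $\sigma,c>0$ with
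\[
ac\le\sigma,\qquad b/c\le\sigma
\]
as follows. If $\rho>0$, take $\sigma=\sqrt\rho$ and $c=\sqrt{b/a}$, which gives two equalities. If $\rho=0$, take any $\sigma\in(0,1)$, and take $c$ large when $a=0$ and small otherwise.

Let $\b z=(\b u,\b v)\in\RR^{n+m}$ represent the positive pair $\b x=\exp(\b u)$, $\b y=\exp(c\b v)$, and define
\[
T\b z=\big(\ln F_1(\b y),\ c^{-1}\ln F_2(\b x)\big),\qquad
S\b z=\tfrac12(\b z+T\b z),\qquad
\Pi(\b z)=\Big(\frac{\b x}{\|\b x\|},\frac{\b y}{\|\b y\|}\Big).
\]
Then $S\b z$ represents $\big(\sqrt{\b xF_1(\b y)},\sqrt{\b yF_2(\b x)}\big)$. By homogeneity, rescaling $\b x$ and $\b y$ only rescales these two vectors. So if $\b z^{(0)}$ represents the starting pair, the iterates \eqref{eq:NPM} are
\begin{equation}\label{eq:orbit}
(\b x^{(r)},\b y^{(r)})=\Pi(S^r\b z^{(0)}),\qquad r\ge1 .
\end{equation}
Write $\osc\b h=\max_jh_j-\min_jh_j$. This is a norm on $\RR^{n+m}/\RR\one$.

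\begin{lemma}\label{lem:contr}
\leavevmode
\begin{itemize}
\item[(i)] Under P1, the maps $T$ and $S$ are contractions for $\|\cdot\|_\infty$, with constants $\sigma$ and $(1+\sigma)/2$.
\item[(ii)] Under P2, $S(\b z+t\one)=S\b z+t\one$ for all real $t$. With $L=n+m-1$, for each $\b z$ there is $\varepsilon(\b z)\in(0,1)$ such that
\[
\osc\big(S^L(\b z+\b h)-S^L\b z\big)\le\big(1-\varepsilon(\b z)\big)\osc\b h\qquad\text{for all }\b h .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $t=\|\b z'-\b z\|_\infty$, monotonicity and homogeneity give $T\b z'\le T(\b z+t\one)\le T\b z+\sigma t\one$. Exchanging $\b z$ and $\b z'$ proves the claim for $T$, and the claim for $S$ follows.

(ii) For $t>0$ we have $f(t)=f(1)t^\alpha$, and similarly for $g,\varphi,\psi$. The four coefficients are positive. The four degrees are nonnegative by monotonicity, hence positive because $\rho=1$. Since $\alpha\beta c=\gamma\delta/c=1$, substitution gives
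\[
(T\b z)_i=C_i+\frac1{\tau_i}\ln\sum_jK_{ij}\exp(\tau_iz_j),
\]
where $C_i$ is a constant, $\tau_i=1/\beta$ if $i$ is a node, and $\tau_i=\gamma$ if $i$ is a hyperedge. In particular $T$ and $S$ commute with adding $t\one$.

Let $P(\b z)$ be the matrix with entries $K_{ij}\exp(\tau_iz_j)$, with each row then rescaled to sum to one. It has the same zero pattern as $K$, and
\[
\big(T(\b z+\b h)-T\b z\big)_i=\frac1{\tau_i}\ln\sum_jP(\b z)_{ij}\exp(\tau_ih_j).
\]
The right side is at most $\max\b h$, and by Jensen's inequality it is at least $(P(\b z)\b h)_i$. With the stochastic matrix $Q(\b z)=\frac12(I+P(\b z))$, this yields
\[
Q(\b z)\b h\ \le\ S(\b z+\b h)-S\b z\ \le\ (\max\b h)\one .
\]
Apply this at $\b z,S\b z,\dots,S^{L-1}\b z$ in turn. Nonnegative matrices preserve inequalities, so
\[
M\b h\ \le\ S^L(\b z+\b h)-S^L\b z\ \le\ (\max\b h)\one,\qquad M=Q(S^{L-1}\b z)\cdots Q(S\b z)\,Q(\b z).
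\]
The matrix $M$ is stochastic, does not depend on $\b h$, and has the zero pattern of $(I+K)^L$. By strong connectivity, every index reaches every other in at most $L$ steps, so all entries of $M$ are positive. Let $\varepsilon(\b z)\in(0,\frac12]$ be the smallest. Then
\[
(M\b h)_i=\min\b h+\sum_jM_{ij}(h_j-\min\b h)\ \ge\ \min\b h+\varepsilon(\b z)\osc\b h .
\]
Thus every entry of $S^L(\b z+\b h)-S^L\b z$ lies between $\min\b h+\varepsilon(\b z)\osc\b h$ and $\max\b h$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:conv}]
By Lemma~\ref{lem:contr}, we may apply Lemma~\ref{lem:fix} on $(\RR^{n+m},\|\cdot\|_\infty)$ with $L=1$ under P1, and on $(\RR^{n+m}/\RR\one,\osc)$ with $L=n+m-1$ under P2. In either case we obtain $\b z^*\in\RR^{n+m}$, $t\in\RR$ and $\theta<1$ such that $S\b z^*=\b z^*+t\one$ and, for every $\b z^{(0)}$,
\begin{equation}\label{eq:limit}
\|S^r\b z^{(0)}-t_r\one-\b z^*\|_\infty=O(\theta^r)\qquad\text{for suitable }t_r\in\RR .
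\end{equation}
Under P1 we have $t=t_r=0$ and $\theta=(1+\sigma)/2$. Under P2 we have $\theta=(1-\varepsilon(\b z^*))^{1/L}$.

\emph{Existence.} Since $T\b z^*=\b z^*+2t\one$, the pair represented by $\b z^*$ solves \eqref{eq:NEP} with $\lambda=\exp(2t)$ and $\mu=\exp(2ct)$. By homogeneity, rescaling $\b x$ and $\b y$ sends solutions to solutions. So $(\b x^*,\b y^*)=\Pi(\b z^*)$ is a normalized solution.

\emph{Convergence.} The map $\Pi$ is locally Lipschitz and is unchanged by adding multiples of $\one$ to its argument. Hence \eqref{eq:orbit} and \eqref{eq:limit} give $\|\b x^{(r)}-\b x^*\|+\|\b y^{(r)}-\b y^*\|=O(\theta^r)$.

\emph{Uniqueness.} Any solution of \eqref{eq:NEP}, once normalized, is left unchanged by \eqref{eq:NPM}. It must therefore equal the limit $(\b x^*,\b y^*)$. Finally, $\lambda=\|F_1(\b y^*)\|$ and $\mu=\|F_2(\b x^*)\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
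Here $\sigma=\sqrt\rho$ and $\theta=(1+\sigma)/2$.

(a) Take four nodes, hyperedges $\{1,2\}$ and $\{3,4\}$, unit weights, $f=\varphi=\mathrm{id}$ and $g(t)=\psi(t)=t^\sigma$. If $\b x\propto(s,s,1,1)$ and $\b y\propto(s,1)$, then $F_1(\b y)\propto(s^\sigma,s^\sigma,1,1)$ and $F_2(\b x)\propto(s^\sigma,1)$. So a step of \eqref{eq:NPM} replaces $s$ by $s^\theta$, and the solution corresponds to $s=1$. Starting from $s=2$, we find
\[
\frac{x^{(r)}_1}{x^{(r)}_3}-\frac{x^*_1}{x^*_3}=2^{\theta^r}-1\ge\theta^r\ln2 .
\]
The function $x_1/x_3$ is Lipschitz near $\b x^*$, so the error is at least a positive constant times $\theta^r$ for large $r$. Theorem~\ref{thm:conv} supplies the matching upper bound.

(b) For $r\ge1$, the iterate $\b x^{(r)}$ is the first block of $\Pi(T^{2r-1}\b z^{(0)})$, and $\b y^{(r)}$ is the second block of $\Pi(T^{2r}\b z^{(0)})$. Under P1 we have $T\b z^*=\b z^*$, and $T$ contracts by the factor $\sigma$. Both errors are therefore $O(\sigma^{2r})=O(\rho^r)$.
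\end{proof}

\end{document}
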